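\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thrm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Fall}{\mathcal{F}_{\mathrm{all}}}
\newcommand{\pf}{\noindent\emph{Proof}: }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{Probably approximately correct stability of all allocations in the scenario core: sharp rates with shared and private sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider coalitional games whose values are known only through samples. We ask how many samples make \emph{every} allocation in the scenario core stable with probability $1-\epsilon$, at confidence $1-\beta$. For shared samples we answer this for every family of admissible coalitions: the number is $\Theta(\epsilon^{-1}\ln(\Phi/\beta))$, where $\Phi$ is the largest number of faces of a non-degenerate core. The same law holds for every linear chance constraint with a fixed matrix and a random right-hand side. When all coalitions of $N$ agents may form, the exact leading term is $(N\ln N+\ln\frac1\beta)/\ln\frac1{1-\epsilon}$. When agent $i$ instead holds $K_i$ private samples, every allocation in the scenario core has instability $O(\sum_i 1/K_i+\ln(1/\beta)/\min_iK_i)$. For equal sample sizes, no rule for selecting a single allocation improves on this by more than a constant factor. We also find a sharp threshold, logarithmic in $N$, for the number of samples per agent that keeps most agents out of blocking coalitions. An \emph{a posteriori} bound covers games whose scenario core is empty.
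\end{abstract}

\section{Introduction}
Agents that share infrastructure, such as prosumers on a power grid, can often earn more together than apart. Coalitional game theory asks how to divide the joint gain so that no group prefers to leave. The divisions with this property form the \emph{core}. In applications the value of a group is uncertain and is known only from past observations. Imposing the core constraints on these observations gives the \emph{scenario core}.

Can membership in this set be trusted? The allocation finally adopted may be the barycentre of the set, the limit of a bargaining protocol \citep{NB}, or the outcome of an unmodelled negotiation. It may depend on the data in any way. A certificate should therefore cover all allocations in the scenario core at once.

Probably approximately correct (PAC) stability was studied by \citet{BPZ} and \citet{BSV} for a fixed game with randomly sampled coalitions. \citet{P22} treated random coalition values with shared samples, and \citet{P24} introduced the model in which each of the $N$ agents samples privately. These two papers give certificates of two kinds. The first bounds the probability that a new sample cuts the scenario core anywhere. It covers all allocations, but its \emph{a priori} form needs exponentially many samples in $N$. The second needs polynomially many, but applies to the solution of a prescribed optimization problem. \citet{G26} have since sharpened certificates of the second kind for multiple datasets, for decision schemes that satisfy consistency and non-degeneracy conditions.

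General results on sampled constraints leave the question open as well. The \emph{a priori} bounds for arbitrary feasible points in \citet{Liu} and \citet{Gallo} grow linearly with the number of constraints, here $2^N-2$. Vapnik--Chervonenkis bounds \citep{ATC} give a sample size of order $N^2\epsilon^{-1}\ln(1/\epsilon)$. For the related problem of estimating demand under item prices, \citet{Hsu} state a uniform convergence bound that is linear in the dimension up to logarithmic factors. To our knowledge, no matching upper and lower bounds were known for the core.

We first settle the case of shared samples. For every family of admissible coalitions, the sample complexity is $\Theta(\epsilon^{-1}\ln(\Phi/\beta))$, where $\Phi$ is the largest number of faces of a non-degenerate core (Theorems~\ref{th:upper} and~\ref{th:law}). The proof applies to an arbitrary constraint matrix. It also gives the exact leading constant whenever $\ln\Phi$ is large compared with the dimension. This includes unrestricted games, where $\ln\Phi\sim N\ln N$ (Corollary~\ref{cor:all}).

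We then turn to private sampling. Here $O((N+\ln(1/\beta))/\epsilon)$ samples per agent certify all allocations in the scenario core (Theorem~\ref{th:private}). Any rule that selects one allocation needs as many, up to a constant factor (Theorem~\ref{th:minimax}). Thus the worst point of the private scenario core is already minimax optimal. If only the expected fraction of agents in blocking coalitions must be small, about $\epsilon^{-1}\ln N$ samples per agent are necessary and sufficient (Theorem~\ref{th:fraction}). Theorem~\ref{th:empty} treats the empty core.

The proofs adapt several classical ideas. Lemma~\ref{le:count} uses the sampling argument of \citet{CS}. The link between counting shallow cells and small $\epsilon$-nets is known in computational geometry \citep{CGKS}. Lemma~\ref{le:sym} is a weighted form of the symmetrization of \citet{VC}, with a long auxiliary sample as in \citet{KPW}. Estimating the size of a set family by its maximum random weight, as in Lemma~\ref{le:weights}, follows \citet{BS}. Lemma~\ref{le:lattice} uses the summation idea of \citet{Chow}.

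\section{Scenario cores of uncertain coalitional games}
Let $\cN=\{1,\dots,N\}$, $N\ge2$. The admissible coalitions form a non-empty family $\cF$ of non-empty proper subsets of $\cN$. We write $\Fall$ for the family of all such subsets. A \emph{game on} $\cF$ consists of a probability space $(\Xi,\PP)$, measurable values $u_S:\Xi\to\R$ for $S\in\cF$, and a number $u_\cN$. Put $x(S)=\sum_{i\in S}x_i$, and let $X=\{x\in\R^N:x(\cN)=u_\cN\}$ be the set of efficient allocations. A coalition $S\in\cF$ \emph{blocks} $x$ at $\xi$ if $x(S)<u_S(\xi)$. The \emph{robust core} consists of the $x\in X$ that are not blocked at any $\xi$.

\begin{assumption}
The data are $K$ independent samples from $\PP$, used in one of two ways.
\begin{enumerate}
\item[(i)] \emph{Shared sampling:} every coalition is tested on all $K$ samples.
\item[(ii)] \emph{Private sampling:} agent $i$ holds $K_i\ge1$ samples $\xi_i^{(1)},\dots,\xi_i^{(K_i)}$, with $K=\sum_iK_i$, and a coalition is tested on the samples of its members.
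\end{enumerate}
\end{assumption}
Let $K_S$ be the number of samples on which $S$ is tested. Thus $K_S=K$ in case (i) and $K_S=\sum_{i\in S}K_i$ in case (ii). The \emph{scenario core} $C$ is the set of $x\in X$ such that no coalition blocks $x$ at a sample on which that coalition is tested. We do not assume that $C$ is non-empty.

\begin{definition}
The instability of $x\in X$ and the worst instability over the scenario core are
\[
V(x)=\PP\{\xi:\text{some }S\in\cF\text{ blocks }x\text{ at }\xi\},\qquad W=\sup_{x\in C}V(x),
\]
with $\sup\varnothing=0$.
\end{definition}
A bound on $W$ is exactly a guarantee valid for every way of choosing from $C$. \citet{P24} bound the larger quantity $\mathbb V(C)=\PP\{\xi:\text{some }x\in C\text{ is blocked at }\xi\}$. We show in Section~\ref{sec:tight} that controlling $\mathbb V(C)$ does require exponentially many samples. All random suprema below are universally measurable, and probability spaces are taken to be complete.

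For $b\in(\R\cup\{-\infty\})^{\cF}$, let $Q(b)=\{x\in X:x(S)\ge b_S\text{ for all }S\in\cF\}$. The \emph{tight set} of $x\in Q(b)$ is $\{S:x(S)=b_S\}$. Call $\tau\subseteq\cF$ \emph{independent} if the forms $x\mapsto x(S)$, $S\in\tau$, are linearly independent on $\{x:x(\cN)=0\}$. Let $r$ be the largest size of an independent family, so $1\le r\le N-1$.

\begin{definition}
Let $\Delta(b)$ be the collection of independent families that are the tight set of some point of $Q(b)$. The \emph{face number} of $\cF$ is $\Phi=\Phi(\cF)=\max_b|\Delta(b)|$.
\end{definition}
For generic $b$ all tight sets are independent, and $\Delta(b)$ lists the non-empty faces of $Q(b)$. By translation, $\Phi$ does not depend on $u_\cN$.

We use two elementary facts. First, taking $b$ finite exactly on an independent family of size $r$ gives $\Phi\ge2^r$. Second, replacing the entries $-\infty$ by sufficiently negative numbers removes no member of $\Delta(b)$, and for finite $b$ there is $\delta>0$ with
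\begin{equation}\label{eq:open}
\Delta(b)\subseteq\Delta(b')\quad\text{whenever }\|b'-b\|_\infty\le\delta .
\end{equation}
Indeed, a point with an independent tight set can be moved slightly to give its tight forms any nearby values, while the other constraints remain strict. The same argument shows that $\Delta(b)$ is closed under taking subsets.

\section{PAC stability of all allocations with shared sampling}
\subsection{A priori uniform stability guarantees}
Given vectors $b^1,\dots,b^n$, the \emph{pattern} of $x\in X$ is $B(x)=\{j:x\notin Q(b^j)\}$. For $q\in(0,1)$ define
\[
Z_\cF(q)=\sup_{n,\,b^1,\dots,b^n}\ \sum_{B\in\{B(x):\,x\in X\}}q^{|B|}.
\]
The first lemma bounds this count, which involves arbitrarily many polyhedra, by the number of faces of one.

\begin{lemma}\label{le:count}
For all $q\in(0,1)$, $Z_\cF(q)\le\Phi\,\big(\frac{1+q}{1-q}\big)^r$.
\end{lemma}
\pf Fix $b^1,\dots,b^n$ and one point realizing each pattern. Lowering the finite entries slightly does not change the patterns of these points, so it cannot decrease the sum. We may therefore assume general position: for each $y\in X$, the pairs $(j,S)$ with $y(S)=b^j_S$ have distinct coalitions, and these form an independent family. This fails only if the finite entries lie in one of finitely many affine hyperplanes.

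For $y\in X$ put
\begin{align*}
\sigma(y)&=\{(j,S):j\notin B(y),\ y(S)=b^j_S\},\\
A(y)&=\{x\in X:x(S)=b^j_S\text{ for all }(j,S)\in\sigma(y)\}.
\end{align*}
Let $J(y)$ be the set of indices $j$ occurring in $\sigma(y)$. It is disjoint from $B(y)$ and has at most $r$ elements. Call $y$ \emph{critical} if it is the point of least Euclidean norm in $A(y)$. There are finitely many critical points.

Let $B$ be a pattern, let $D=\{x\in X:B(x)=B\}$, and let $y$ be a point of least norm in the closure of $D$. For all $x\in X$ near $y$,
\begin{equation}\label{eq:local}
B(x)=B(y)\cup\{j:x(S)<b^j_S\text{ for some }(j,S)\in\sigma(y)\}.
\end{equation}
Hence $B(y)\subseteq B\subseteq B(y)\cup J(y)$. Take $x^t\in D$ with $x^t\to y$. If $v$ is small and $y+v\in A(y)$, then \eqref{eq:local} gives $x^t+v\in D$ for large $t$. So $y+v$ lies in the closure of $D$. Thus $y$ minimizes the norm on $A(y)$ locally, and by convexity it is critical. Summing over the possible sets $B\setminus B(y)\subseteq J(y)$ gives
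\begin{equation}\label{eq:crit}
\sum_Bq^{|B|}\le(1+q)^r\sum_{y\text{ critical}}q^{|B(y)|}.
\end{equation}

Form $R\subseteq\{1,\dots,n\}$ by keeping each index independently with probability $1-q$. Let $b^R$ be the componentwise maximum of the $b^j$, $j\in R$, with $\max\varnothing=-\infty$. Say that a critical point $y$ \emph{survives} if $J(y)\subseteq R$ and $B(y)\cap R=\varnothing$. This has probability at least $(1-q)^rq^{|B(y)|}$.

A surviving $y$ lies in $Q(b^R)$. Its tight set $\tau$ there consists of the coalitions occurring in $\sigma(y)$, so $\tau\in\Delta(b^R)$. Moreover, $y$ is the point of least norm in $\{x\in X:x(S)=b^R_S,\ S\in\tau\}$, so it is determined by $R$ and $\tau$. Hence at most $\Phi$ points survive. Taking expectations gives $(1-q)^r\sum_{y\text{ critical}}q^{|B(y)|}\le\Phi$, and \eqref{eq:crit} completes the proof. \done

The next lemma converts this count into probabilities. It allows different distributions for different samples, as private sampling will require.

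\begin{lemma}\label{le:sym}
Let $b^1,\dots,b^K$ be independent random vectors. Put $T(x)=|B(x)|$ and $\mu(x)=\EE\,T(x)$.
\begin{enumerate}
\item[(i)] For $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\mu(x)\le6\,T(x)+2\ln\big(Z_\cF(0.85)/\beta\big)\quad\text{for all }x\in X.
\]
\item[(ii)] For each $\eta\in(0,1)$ there is $q\in(0,1)$, depending only on $\eta$, such that for all $\epsilon\in(0,\frac12]$,
\[
\Pr\{\exists x\in X:T(x)=0,\ \mu(x)\ge\epsilon K\}\le Z_\cF(q)\,(1-\epsilon)^{(1-\eta)K}.
\]
\end{enumerate}
\end{lemma}
\pf Fix $\ell\ge2$. Let $h:\{0,1\}^\ell\to[0,\infty)$ be such that, for every $z$, its average over the coordinate permutations of $z$ is at most $q^{|z|}$. Here $|z|$ is the number of ones. For each $j$ take independent copies $b^{j,1}=b^j,b^{j,2},\dots,b^{j,\ell}$. Let $z^j(x)\in\{0,1\}^\ell$ record which of the corresponding polyhedra exclude $x$. We claim that
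\begin{equation}\label{eq:sym}
\EE\sup_{x\in X}\prod_{j=1}^K\EE\big[h(z^j(x))\mid b^j\big]\le\EE\sup_{x\in X}\prod_{j=1}^Kh(z^j(x))\le Z_\cF(q).
\end{equation}
The first inequality follows from independence, by moving the supremum inside the conditional expectation. For the second, permute the $\ell$ copies of each $b^j$ uniformly and independently. This preserves their joint law. Condition on the unpermuted vectors, and bound the supremum by a sum over their patterns $B$. The term of $B$ has mean at most $q^{|B|}$ over the permutations, which proves \eqref{eq:sym}. Below, $p_j(x)=\Pr\{x\notin Q(b^j)\}$, so $\mu(x)=\sum_jp_j(x)$.

(i) Take $\ell=2$, $q=0.85$ and $h(z)=\exp(-3z_1+z_2/2)$. This choice is allowed, since $(e^{-3}+e^{1/2})/2\le q$ and $e^{-5/2}\le q^2$. As $1-p+pe^{1/2}\ge e^{p/2}$, \eqref{eq:sym} yields $\EE\sup_x\exp(\mu(x)/2-3T(x))\le Z_\cF(0.85)$. Now apply Markov's inequality.

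(ii) Take $h(z)=q^{|z|}\ell/(\ell-|z|)$ if $z_1=0$, and $h(z)=0$ otherwise. This is allowed, since a random permutation of $z$ starts with zero with probability $(\ell-|z|)/\ell$. Suppose $x\in Q(b^j)$, and write $p=p_j(x)$ and $a=1-p+pq$. The $j$th factor on the left of \eqref{eq:sym} equals
\[
\phi(p)=\sum_{s=0}^{\ell-1}\binom{\ell}{s}(pq)^s(1-p)^{\ell-1-s}=a^\ell\,\frac{1-(pq/a)^\ell}{1-p}\ge q^{\ell p}(1+p+\dots+p^{\ell-1}).
\]
We used $a\ge q^p\ge q$. The lower bound extends to $p=1$ by continuity.

Let $\psi(p)=-\ln(1-p)$ on $[0,\frac12]$, continued by its tangent line on $[\frac12,1]$. It is convex and increasing, and $p\le\psi(p)\le-\ln(1-p)$. The functions $\ln(1+p+\dots+p^{\ell-1})/\psi(p)$, with value $1$ at $p=0$, are continuous on $[0,1]$. They are non-decreasing in $\ell$, with pointwise limit at least $1$. By compactness, for some $\ell$ the function exceeds $1-\eta/2$ everywhere. Fix this $\ell$ and put $q=e^{-\eta/(2\ell)}$. Then $\ln\phi\ge(1-\eta)\psi$.

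If $T(x)=0$ and $\mu(x)\ge\epsilon K$, Jensen's inequality gives
\[
\prod_j\phi(p_j(x))\ge e^{(1-\eta)K\psi(\epsilon)}=(1-\epsilon)^{-(1-\eta)K}.
\]
The claim follows from \eqref{eq:sym} and Markov's inequality. \done

\begin{thrm}\label{th:upper}
Consider any game on $\cF$ with shared sampling. For every $\beta\in(0,1)$,
\begin{equation}\label{eq:explicit}
\PP^K\Big\{W\le\frac{2\ln(\Phi/\beta)+6r}{K}\Big\}\ge1-\beta .
\end{equation}
For every $\eta\in(0,1)$ there is also $c_\eta>1$, depending only on $\eta$, such that for all $\epsilon\in(0,\frac12]$,
\begin{equation}\label{eq:tail}
\PP^K\{W>\epsilon\}\le c_\eta^{\,r}\,\Phi\,(1-\epsilon)^{(1-\eta)K}.
\end{equation}
\end{thrm}
\pf Let $b^j$ be the vector of coalition values at the $j$th sample. Then $C=\{x:T(x)=0\}$ and $\mu(x)=KV(x)$. Combine Lemmas~\ref{le:count} and~\ref{le:sym}, noting that $\ln(1.85/0.15)<3$. \done

For a fixed set of $n$ candidate decisions, the union bound gives failure probability $n(1-\epsilon)^K$ \citep{LA}. Inequality \eqref{eq:tail} says that the continuum of allocations behaves like a set of $\Phi e^{O(r)}$ candidates.

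\subsection{Tightness of the guarantees}\label{sec:tight}
The lower bounds come from adding small independent noise to each coalition value. Take a finite $b$ with $\Delta(b)\neq\varnothing$, take $\delta$ as in \eqref{eq:open}, and set
\begin{equation}\label{eq:game}
u_S(\xi)=b_S+\delta\xi_S,\qquad \xi\text{ uniform on }[0,1]^{\cF}.
\end{equation}
The robust core $Q(b+\delta\mathbf 1)$ is non-empty by \eqref{eq:open}. Let $\hat\xi_S$ be the largest value of $\xi_S$ among the samples on which $S$ is tested. Under either sampling model, $C=Q(b+\delta\hat\xi)$, and the variables $E_S=-K_S\ln\hat\xi_S$ are independent exponentials of mean one. By \eqref{eq:open}, every $\tau\in\Delta(b)$ is the tight set of some $x^\tau\in C$. For a fresh $\xi$,
\begin{equation}\label{eq:face}
\PP\{\text{some }S\in\tau\text{ blocks }x^\tau\}=1-\prod_{S\in\tau}\hat\xi_S=1-\exp\Big(-\sum_{S\in\tau}\frac{E_S}{K_S}\Big).
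\end{equation}
It remains to find a face of large total weight.

\begin{lemma}\label{le:weights}
Let $\cH$ be a family of at least two subsets of $\{1,\dots,n\}$. Let $E_1,\dots,E_n$ be independent exponentials of mean one, and let $M=\max_{\tau\in\cH}\sum_{k\in\tau}E_k$. If $\Pr\{M>t\}\le\beta<\frac12$, then
\[
t\ge\ln(|\cH|/\beta)-2\sqrt{\ln2\,\ln|\cH|}.
\]
\end{lemma}
\pf Let $\theta>0$ and $\gamma=\theta/(1+\theta)$. We first show, for every non-empty $\cH$, that
\begin{equation}\label{eq:laplace}
\EE e^{-\theta M}\le|\cH|^{-\gamma}.
\end{equation}
We use induction on $n$, the case $n=0$ being trivial. Suppose $h_0$ members of $\cH$ omit $n$ and $h_1$ contain it. If either number is zero, \eqref{eq:laplace} follows from the induction hypothesis and $E_n\ge0$.

Otherwise, let $M'$ and $M''$ be the maximum weights in these two subfamilies, computed without $E_n$. Then $e^{-\theta M}=\min\{e^{-\theta M'},e^{-\theta M''}U^\theta\}$, where $U=e^{-E_n}$ is uniform on $[0,1]$ and independent of $(M',M'')$. Recall that $1-\gamma\rho\le(1+\rho)^{-\gamma}$ for $\rho\ge0$. If $h_1\ge h_0$, the second term of the minimum gives
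\[
\EE e^{-\theta M}\le(1-\gamma)h_1^{-\gamma}\le(2h_1)^{-\gamma}\le|\cH|^{-\gamma}.
\]
If $\rho=h_1/h_0<1$, put $v=\rho^{1-\gamma}\ge\rho$. Using the first term when $U\ge v$ and the second when $U<v$ gives
\[
\EE e^{-\theta M}\le h_0^{-\gamma}(1-v)+h_1^{-\gamma}\frac{v^{1+\theta}}{1+\theta}=h_0^{-\gamma}(1-\gamma v)\le h_0^{-\gamma}(1+\rho)^{-\gamma}=|\cH|^{-\gamma}.
\]
This proves \eqref{eq:laplace}.

Put $H=\ln|\cH|$ and $t_0=(\sqrt H-\sqrt{\ln2})^2$. If $t_0>0$, choose $1+\theta=\sqrt{H/t_0}$. Markov's inequality gives $\Pr\{M\le t_0\}\le e^{\theta t_0-\gamma H}=\frac12$. If $t_0=0$, then $M>t_0$ almost surely. In both cases $\Pr\{M>t_0\}\ge\frac12$.

Let $M_k$ be the maximum weight when $E_{k+1},\dots,E_n$ are replaced by zero. Then $M_0=0$, $M_n=M$, and $M_k=\max\{M_{k-1},a_k+E_k\}$. Here $a_k\in[-\infty,M_{k-1}]$ depends only on $E_1,\dots,E_{k-1}$. By memorylessness, for $s\ge0$,
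\[
\Pr\{M_{k-1}\le t_0,\ M_k>t_0+s\}=e^{-s}\Pr\{M_{k-1}\le t_0<M_k\}.
\]
Summing over $k$ gives $\Pr\{M>t_0+s\}\ge e^{-s}/2$. Hence $t\ge t_0+\ln(1/(2\beta))$, which is the claim. \done

Let $K^*=K^*(\cF,\epsilon,\beta)$ be the least number of shared samples such that $\PP^K\{W>\epsilon\}\le\beta$ in every game on $\cF$. From now on, write $\lambda=\ln\frac1{1-\epsilon}$.

\begin{thrm}\label{th:law}
For every $\cF$ and all $\epsilon\in(0,\frac12]$, $\beta\in(0,\frac14]$,
\begin{equation}\label{eq:order}
\frac{1}{5\epsilon}\ln\frac\Phi\beta\le K^*\le\frac{11}{\epsilon}\ln\frac\Phi\beta .
\end{equation}
Moreover, for every $\eta\in(0,1)$,
\begin{equation}\label{eq:sharp}
\ln\frac\Phi\beta-2\sqrt{\ln2\,\ln\Phi}\ \le\ \lambda K^*\ \le\ \frac{\ln(\Phi/\beta)+r\ln c_\eta}{1-\eta}+\lambda .
\end{equation}
The lower bounds hold in one game, which has a non-empty robust core and does not depend on $\epsilon$ or $\beta$.
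\end{thrm}
\pf The upper bound in \eqref{eq:sharp} follows from \eqref{eq:tail}. By \eqref{eq:explicit}, $\epsilon K^*\le2\ln(\Phi/\beta)+6r+\epsilon$. This gives the upper bound in \eqref{eq:order}, because $r\le\ln\Phi/\ln2$ and $\ln(\Phi/\beta)\ge\ln8$.

For the lower bounds, use \eqref{eq:game} with $|\Delta(b)|=\Phi$, and let $M=\max_{\tau\in\Delta(b)}\sum_{S\in\tau}E_S$. By \eqref{eq:face}, $M>\lambda K$ implies $W>\epsilon$. Lemma~\ref{le:weights} now gives the lower bound in \eqref{eq:sharp}. Since $\ln2\le\frac12\ln(1/\beta)$, we have $2\sqrt{\ln2\,\ln\Phi}\le\ln(\Phi/\beta)/\sqrt2$. Together with $\lambda\le2\epsilon\ln2$, this gives the lower bound in \eqref{eq:order}. \done

No step so far uses the fact that the forms $x(S)$ have coefficients in $\{0,1\}$. Theorems~\ref{th:upper} and~\ref{th:law} therefore hold for every system $Ax\ge u(\xi)$ on $X=\R^N$ with a fixed non-zero real matrix $A$. The rows take the place of coalitions, and $r$ is the rank of $A$.

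We next estimate $\Phi$. For $2\le k\le N$, let $\cF_{<k}$ consist of the coalitions with fewer than $k$ members, so $\cF_{<N}=\Fall$. Strictly convex games have cores with $N!$ vertices \citep{Shapley}, and no core has more \citep{DK}. The lower bound below uses a product of such games.

\begin{lemma}\label{le:faces}
It holds that $(k/(2e))^N\le\Phi(\cF_{<k})\le(ek)^N$. The family of complements of members of $\cF_{<k}$ has the same face number.
\end{lemma}
\pf For $\tau\in\Delta(b)$ let $w(\tau)=\sum_{S\in\tau}\mathbf 1_S$, where $\mathbf 1_S$ is the indicator vector of $S$. The minimizers of $w(\tau)\cdot x$ over $Q(b)$ are exactly the points whose tight set contains $\tau$. So $w(\tau)=w(\tau')$ implies $\tau\subseteq\tau'$ and $\tau'\subseteq\tau$. Each $w(\tau)$ is a non-negative integer vector with sum at most $(k-1)N$. Hence $\Phi\le\binom{kN}{N}\le(ek)^N$.

For the lower bound take $u_\cN=0$. Split $\cN$ into $g=\lceil N/k\rceil\le2N/k$ blocks of size at most $k$. If $S$ is a non-empty proper subset of a block $I$, put $b_S=|S|(|S|-|I|)$. Set all other entries to $-\infty$. Order each block $I$ arbitrarily, and pay its $t$th agent $2t-1-|I|$. This allocation lies in $Q(b)$. Its tight set consists of the non-empty proper initial segments of the blocks, and is independent. Distinct orders give distinct tight sets. By convexity of $t\ln t$,
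\[
\Phi\ge\prod_I|I|!\ge\prod_I(|I|/e)^{|I|}\ge\big(N/(eg)\big)^N\ge\big(k/(2e)\big)^N .
\]
Finally, when $u_\cN=0$ we have $x(\cN\setminus S)=-x(S)$. The map $x\mapsto-x$ gives the claim on complements. \done

\begin{cor}\label{cor:all}
Let $\epsilon\in(0,\frac12]$ and $\beta\in(0,\frac14]$. For $\cF_{<k}$, $K^*=\Theta((N\ln k+\ln(1/\beta))/\epsilon)$ with absolute constants. For $\Fall$, as $N\to\infty$ and uniformly in $\epsilon$ and $\beta$,
\[
K^*=(1+o(1))\,\frac{N\ln N+\ln(1/\beta)}{\ln(1/(1-\epsilon))}.
\]
\end{cor}
\pf Here $r=N-1$. Lemma~\ref{le:faces} and $\Phi\ge2^r$ give $\ln\Phi(\cF_{<k})=\Theta(N\ln k)$, so the first claim follows from \eqref{eq:order}. For the second, insert $\ln\Phi(\Fall)=N\ln N+O(N)$ in \eqref{eq:sharp}. Then let $N\to\infty$, followed by $\eta\to0$. \done

The optimizer of a convex scenario program needs $O((N+\ln(1/\beta))/\epsilon)$ samples \citep{CG}. Certifying all allocations thus costs an extra factor $\ln N$.

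The quantity $\mathbb V(C)$ behaves very differently. Build the game \eqref{eq:game} from the vector $b$ of Lemma~\ref{le:faces} with $k=N$. Every coalition is then tight somewhere in $C$, so $\mathbb V(C)=1-\exp(-\sum_{S\in\Fall}E_S/K_S)$. Keeping this below $\epsilon$ takes at least a constant times $2^N/\epsilon$ samples in either model.

\section{PAC stability of all allocations with private sampling}
\subsection{A priori uniform stability guarantees}
Large coalitions generate more patterns than small ones. Under private sampling they are also tested on more data. The following weighted count lets us balance these two effects.

\begin{lemma}\label{le:lattice}
Let $\cG$ be a family of coalitions with union $I$. Let $\omega_i>0$ satisfy $\sum_{i\in S}\omega_i\le1$ for all $S\in\cG$. Then $Z_\cG(q)\le\prod_{i\in I}(1-q^{\omega_i})^{-1}$.
\end{lemma}
\pf Fix $b^1,\dots,b^n$. Put $e_j(S,x)=b^j_S-x(S)$ and $e_j(\varnothing,x)=0$. Order $\cG\cup\{\varnothing\}$ with $\varnothing$ first, and let $S_j(x)$ be the first maximizer of $e_j(\cdot,x)$. Then $B(x)=\{j:S_j(x)\neq\varnothing\}$. With $w(x)=\sum_j\mathbf 1_{S_j(x)}$,
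\begin{multline*}
\sum_j\big[e_j(S_j(x),x)-e_j(S_j(y),x)\big]+\sum_j\big[e_j(S_j(y),y)-e_j(S_j(x),y)\big]\\=-(x-y)\cdot(w(x)-w(y)).
\end{multline*}
Every bracket is non-negative. If $w(x)=w(y)$, all of them vanish. Then $S_j(x)$ and $S_j(y)$ are both maximizers at both points, and the tie-break forces $S_j(x)=S_j(y)$. Thus $w(x)$ determines $B(x)$.

The vector $w(x)$ is a non-negative integer vector supported on $I$, and $\omega\cdot w(x)\le|B(x)|$. Hence $\sum_Bq^{|B|}\le\sum_{w\in\mathbb Z_{\ge0}^I}q^{\omega\cdot w}$, which is the stated product. \done

\begin{thrm}\label{th:private}
Consider any game on $\cF$ with private sampling. Let $L=\min_{S\in\cF}K_S$ and $\beta\in(0,1)$. Then $\PP^K\{W\le\epsilon_0\}\ge1-\beta$, where
\begin{equation}\label{eq:private}
\epsilon_0=\frac{27}{L}\sum_{i\in\cN}\ln\Big(1+\frac{L}{K_i}\Big)+\frac4L\ln\frac4\beta\ \le\ 27\sum_{i\in\cN}\frac1{K_i}+\frac{4}{\min_iK_i}\ln\frac4\beta .
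\end{equation}
\end{thrm}
\pf For $j\ge0$ put $L_j=2^jL$ and $\cF_j=\{S\in\cF:L_j\le K_S<2L_j\}$. Let $V_j(x)$ be the probability that some member of $\cF_j$ blocks $x$. Then $V\le\sum_jV_j$.

Fix $j$ with $\cF_j\neq\varnothing$. To the sample $\xi_i^{(k)}$ attach the vector, indexed by $\cF_j$, with entries $u_S(\xi_i^{(k)})$ if $i\in S$ and $-\infty$ otherwise. These $K$ vectors are independent. Let $T_j$ and $\mu_j$ be the corresponding quantities in Lemma~\ref{le:sym}; for empty $\cF_j$ put $T_j=0$. A blocking coalition in $\cF_j$ has members holding at least $L_j$ samples in total, so
\[
\mu_j(x)=\EE\sum_iK_i\,\mathbf 1\{\text{some }S\in\cF_j\text{ with }i\in S\text{ blocks }x\}\ge L_jV_j(x).
\]
Apply Lemma~\ref{le:lattice} with $\omega_i=K_i/(2L_j)$. Since $(1-e^{-s})^{-1}\le1+1/s$ and $\ln(1/0.85)>2/13$,
\[
\ln Z_{\cF_j}(0.85)\le\sum_{i:\,K_i<2L_j}\ln(1+13L_j/K_i).
\]
Use Lemma~\ref{le:sym}(i) with failure probability $2^{-j-1}\beta$ for each $j$. With probability at least $1-\beta$, all $x\in X$ satisfy
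\begin{equation}\label{eq:levels}
V(x)\le\sum_{j\ge0}\frac1{L_j}\Big[6T_j(x)+2\sum_{i:\,K_i<2L_j}\ln\Big(1+\frac{13L_j}{K_i}\Big)+2\ln\frac{2^{j+1}}\beta\Big].
\end{equation}

The last terms sum to $(4/L)\ln(4/\beta)$. For fixed $i$, the ratios $L_j/K_i$ that exceed $\frac12$ form a sequence $y,2y,4y,\dots$ with $y\ge\max\{\frac12,L/K_i\}$. The contribution of $i$ to the middle terms is at most
\[
\frac{2}{K_iy}\sum_{l\ge0}\frac{\ln(1+13y)+l\ln2}{2^l}=\frac{4\ln(2+26y)}{K_iy}\le\frac{27\ln(1+y)}{K_iy}\le\frac{27}L\ln\Big(1+\frac L{K_i}\Big).
\]
Here $4\ln(2+26y)\le27\ln(1+y)$ holds at $y=\frac12$, and for larger $y$ by comparing derivatives. The last step uses that $\ln(1+y)/y$ is decreasing. Thus \eqref{eq:levels} implies
\begin{equation}\label{eq:master}
V(x)\le\epsilon_0+6\sum_{j\ge0}\frac{T_j(x)}{L_j}\qquad\text{for all }x\in X.
\end{equation}
All $T_j$ vanish on $C$, so $W\le\epsilon_0$. The inequality in \eqref{eq:private} follows from $\ln(1+y)\le y$ and $L\ge\min_iK_i$. \done

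With $K_i=m$ for all $i$, the bound is $O((N+\ln(1/\beta))/m)$. Corollary~1 of \citet{P24} gives order $N\ln(Nm/\beta)/m$ for one optimized allocation. If every admissible coalition has at least $k$ members, \eqref{eq:private} improves to $O((N\ln(1+k)+\ln(1/\beta))/(km))$.

\subsection{Optimality among rules that select a single allocation}
A \emph{selection rule} is a measurable, possibly randomized, map that returns an efficient allocation $\hat x$. Its input is $u_\cN$ and the values $u_S(\xi_i^{(k)})$ with $i\in S$, which are the data defining the private scenario core. It does not see the value of a coalition on the samples of a non-member. Its output need not lie in $C$.

\begin{thrm}\label{th:minimax}
Let $\cF=\Fall$, $K_1\le\dots\le K_N$ and $\beta\in(0,\frac18]$. For every selection rule there is a game with non-empty robust core in which, with probability greater than $\beta$,
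\[
V(\hat x)\ge1-\exp\Big(-\frac1{27}\Big[\sum_{i=2}^N\frac1{K_i}+\frac{\ln(1/\beta)}{K_2}\Big]\Big).
\]
\end{thrm}
\pf Denote the two terms in square brackets by $\alpha_1$ and $\alpha_2$. Form the pairs $\{2l-1,2l\}$ for $l=1,\dots,n$, where $n=\lfloor N/2\rfloor$. A coalition with at least two members, including $\cN$, is worth the number of pairs it contains. Choose one agent $i_l$ from each pair. The values $u_{\{i_l\}}$ are independent Bernoulli variables with means $p_l$, fixed below. All other singletons are worth zero. Paying one unit to each $i_l$ gives a point of the robust core.

Let $a_l$ be the member of pair $l$ to whom $\hat x$ pays less, with ties broken by index. If $V(\hat x)<1$, all payoffs are non-negative and every pair receives at least one unit. By efficiency every pair then receives exactly one, so $\hat x_{a_l}<1$. In all cases, therefore,
\begin{equation}\label{eq:pairs}
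1-V(\hat x)\le\prod_{l:\,a_l=i_l}(1-p_l).
\end{equation}

Now draw the $i_l$ independently and uniformly from their pairs. Give agent $2l-1$ extra samples, which the rule ignores, so that both members of pair $l$ hold $K_{2l}$. Let $D_l$ be the string of values of $u_{\{i_l\}}$ on the samples of $i_l$. These strings are independent of the choices $i_l$. Condition on all strings, on the rule's randomness, and on those $i_l$ for which $D_l\neq0$. The output is then fixed, while the remaining $i_l$ are still uniform. Hence the event $A_l=\{D_l=0,\ a_l=i_l\}$ has probability $\frac12(1-p_l)^{K_{2l}}$.

First choose $(1-p_l)^{K_{2l}}=\frac12$ for all $l$. Put $\Lambda=\sum_l1/K_{2l}\ge\alpha_1/2$ and $Y=\sum_l\mathbf 1_{A_l}/K_{2l}$. Then $0\le Y\le\Lambda$ and $\EE Y=\Lambda/4$, so $\Pr\{Y>\Lambda/8\}\ge\frac17>\beta$. On this event, \eqref{eq:pairs} gives $-\ln(1-V(\hat x))\ge Y\ln2\ge\alpha_1/24$.

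Alternatively, change $p_1$ so that $(1-p_1)^{K_2}=4\beta$. Then $\Pr(A_1)=2\beta$. On $A_1$ we have $-\ln(1-V(\hat x))\ge\ln(1/(4\beta))/K_2\ge\alpha_2/3$.

Since $\max\{\alpha_1/24,\alpha_2/3\}\ge(\alpha_1+\alpha_2)/27$, one of the two choices gives the stated bound with probability greater than $\beta$. By averaging, this remains true for some fixed $i_1,\dots,i_n$. \done

For equal sample sizes, the best selection rule and the worst point of $C$ thus both need $\Theta((N+\ln(1/\beta))/\epsilon)$ samples per agent. The factor $\ln N$ that separates optimized from arbitrary allocations under shared sampling disappears.

For unequal sizes, Theorem~\ref{th:minimax} applies in particular to rules that choose from $C$, so it bounds $W$ from below. In the game at the end of Section~\ref{sec:tight}, \eqref{eq:face} with $\tau=\{\{1\}\}$ also gives $\PP^K\{W>\epsilon\}\ge(1-\epsilon)^{K_1}$. So, for $\Fall$ and $\beta\le\frac18$, the right-hand side of \eqref{eq:private} has the optimal order for $W$ whenever it is below one.

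\subsection{Stability guarantees for most agents}
The quantity $V(x)$ counts a failure even when a single agent objects. In a large population it is also natural to consider the expected fraction of objecting agents,
\[
\bar V(x)=\frac1N\sum_{i\in\cN}\PP\{\xi:\text{some }S\ni i\text{ blocks }x\text{ at }\xi\}.
\]
Let $m^*$ be the least common private sample size such that, in every game on $\Fall$, we have $\sup_{x\in C}\bar V(x)\le\epsilon$ with probability at least $1-\beta$.

\begin{thrm}\label{th:fraction}
As $N\to\infty$, uniformly in $\epsilon\in(0,\frac12]$ and $\beta\in(0,\frac14]$,
\[
m^*=(1+o(1))\,\frac{\ln N+N^{-1}\ln(1/\beta)}{\ln(1/(1-\epsilon))}.
\]
\end{thrm}
\pf Let each agent hold $m$ samples, so $K=Nm$. Attach vectors to the samples as in the proof of Theorem~\ref{th:private}, with $\Fall$ in place of $\cF_j$. Then $C=\{x:T(x)=0\}$ and $\mu(x)=K\bar V(x)$. By Lemmas~\ref{le:count}, \ref{le:sym}(ii) and~\ref{le:faces},
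\[
\PP^K\Big\{\sup_{x\in C}\bar V(x)>\epsilon\Big\}\le(c_\eta eN)^Ne^{-(1-\eta)\lambda Nm}.
\]
As $\eta$ is arbitrary, this proves the upper bound.

For the lower bound put $k=\lceil N/\ln N\rceil$. Let $\cG$ consist of the proper coalitions with more than $N-k$ members. By Lemma~\ref{le:faces}, $\ln\Phi(\cG)=(1+o(1))N\ln N$. Choose a finite vector attaining $\Phi(\cG)$, and let $\cH$ be its collection of independent tight sets. Extend it to a vector $b$ on $\Fall$ by entries so negative that $\cH\subseteq\Delta(b)$, and consider the game \eqref{eq:game}.

Let $M=\max_{\tau\in\cH}\sum_{S\in\tau}E_S$. Since $K_S\le Nm$, \eqref{eq:face} gives
\[
\sup_{x\in C}\bar V(x)\ge(1-k/N)\big(1-e^{-M/(Nm)}\big).
\]
The guarantee therefore requires $\Pr\{M>Nm\lambda'\}\le\beta$, where $\lambda'=-\ln\big(1-\epsilon/(1-k/N)\big)$. We have $\lambda'=(1+o(1))\lambda$ uniformly in $\epsilon\le\frac12$. Lemma~\ref{le:weights} yields $Nm\lambda'\ge(1-o(1))N\ln N+\ln(1/\beta)$, as required. \done

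The upper bound did not use a common distribution. It remains valid if agent $i$ samples from its own law $\PP_i$ and the $i$th term of $\bar V$ is evaluated under $\PP_i$.

\subsection{A posteriori guarantees when the core is empty}
If $C$ is empty, the agents must accept an allocation that fails on some samples. For $x\in X$, let $s_i(x)$ be the number of samples of agent $i$ at which a coalition containing $i$ blocks $x$.

\begin{thrm}\label{th:empty}
Consider any game on $\cF$ with private sampling, and let $\epsilon_0$ be as in \eqref{eq:private}. Then
\[
\PP^K\Big\{V(x)\le\epsilon_0+24\sum_{i\in\cN}\frac{s_i(x)}{K_i}\ \text{ for all }x\in X\Big\}\ge1-\beta .
\]
\end{thrm}
\pf A sample of agent $i$ contributes to $T_j(x)$ only if it is counted in $s_i(x)$ and $K_i<2L_j$. Since $\sum_{j:\,K_i<2L_j}1/L_j<4/K_i$, the claim follows from \eqref{eq:master}. \done

The bound applies to every point of every relaxed $\zeta$-core of \citet{P24}, and the relaxation may be chosen after seeing the data. For the solution of their slack minimization problem, $s_i(x)$ is at most the number of positive slacks of agent $i$. Neither uniqueness of the solution nor a non-accumulation assumption is needed.

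\section{Conclusion}
We determined how much data makes every allocation in the scenario core PAC stable. With shared samples the answer is governed by the logarithm of the face number, for any coalition family or constraint matrix. With private samples of equal size and unrestricted coalitions, every point of the scenario core attains the minimax rate. Two questions remain open: the exact leading constant when $\ln\Phi$ is comparable to the dimension, and the optimal private rate for an arbitrary restricted family of coalitions.

\end{document}
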